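# How an inhibitory hub circuit produces every Stevens exponent between zero and one in excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the response $F$ of undirected excitatory-inhibitory excitable networks to a weak stimulus $\eta$. Mean-field theory predicts a singular response only at the critical point, where $F\propto\eta^{1/2}$, and predicts that inhibition changes neither this point nor this exponent. We prove, for the stochastic model itself, that one inhibitory hub regulated by a small circuit changes both. We treat sparse Erdős–Rényi networks, and dense networks with small weights and a delocalized leading eigenvector. Suppose that nodes have $n\ge3$ states and that the excitatory branching ratio $\lambda$ exceeds one. Then for every $m\in(0,1)$, a circuit of $2n+1$ added nodes makes $F$ of order $\eta^m$ in the large-network limit. A power law holds on an open interval of $\lambda$, with a continuously varying exponent. At the upper end of this interval the response vanishes more slowly than any power. For dense networks its order there is $1/\ln(1/\eta)$, and we find the order of $F$ for every $\lambda$. On a complete graph the circuit makes the usual dynamic range arbitrarily large. Without the hub, the same proofs give the square-root law.

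## I. Introduction

Sensory systems encode stimuli that range over many orders of magnitude. Their response is often described by Stevens's law $F\propto\eta^m$, whose exponent differs from one sense to another [1]. The smaller the exponent, the wider the dynamic range.

Kinouchi and Copelli [2] explained such a law by criticality. In their excitable random network the dynamic range peaks at a phase transition, where $m=1/2$. Larremore, Shew and Restrepo [3] related the transition to the largest eigenvalue of the weight matrix, and experiments on cortical cultures support this picture [4].

Pei *et al.* [5] added inhibitory nodes and asked how the dynamic range of an excitatory-inhibitory (E-I) network can be raised further. Treating nodes as independent, they found that the excitatory layer alone fixes the critical point. Cutting inhibitory links improved the constant in $\eta\propto F^2$ and left the exponent unchanged. In a related model with refractory states, Zhang *et al.* [6] also found the critical point to be nearly independent of inhibition. Simulations and mean-field calculations have shown wider ranges in stacked critical lattices [7], in populations with diverse thresholds [8], and in Griffiths phases caused by structural disorder [9].

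In this paper we show that inhibition can set the exponent, within the model of Ref. [5]. We attach a fixed small circuit, containing an inhibitory hub, to a sparse random network or to a dense heterogeneous one. The critical point then opens into an interval $(\lambda_*,\lambda_c)$ of couplings. On this interval $F$ has order $\eta^{m(\lambda)}$, and $m(\lambda)$ decreases from one to zero. For $n\ge3$, any branching ratio $\lambda>1$ and any exponent $m\in(0,1)$ can be matched in this way.

The hub fires irregularly and so acts as a random gain shared by all excitatory nodes. The effect of a random gain on a single variable is known. Our equation for $m$ is the Kesten–Goldie equation for random linear recursions [10]. Langevin equations with imposed multiplicative noise have continuously varying response exponents [11,12], and their critical point is described by a reflected random walk [13]. These ideas guide Section III. What is new, to our knowledge, is that an autonomous E-I network generates such a gain, and that the response laws can be proved for its microscopic dynamics, which is not monotone.

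Section II defines the model. Section III proves a lemma on a single population with random gain. Sections IV and V apply it to random networks and to dense networks. Section VI constructs the circuit and estimates the dynamic range, and Section VII discusses the limits of the results.

## II. The Excitatory-Inhibitory Network Model with Hubs

We use the model of Ref. [5]. Each node is excitatory or inhibitory and has a state $s_i\in\{0,\dots,n-1\}$, with $n\ge2$. State $0$ is rest, state $1$ is firing, and the other states are refractory. A node that is not at rest advances by one modulo $n$. The weights $A_{ij}=A_{ji}$ lie in $[0,1]$, and $A_{ii}=0$.

Write $x_j=\mathbf 1\{s_j=1\}$. Resting nodes fire at the next time independently, node $i$ with probability

$$\prod_{j\text{ inh.}}(1-A_{ij}x_j)\Big[1-(1-\eta)\prod_{j\text{ exc.}}(1-A_{ij}x_j)\Big].\tag{1}$$

We realize this rule with independent coins. *Step $t$* is the transition from time $t$ to time $t+1$. At each step, each node is stimulated with probability $\eta$, and each directed link $j\to i$ is open with probability $A_{ij}$.

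The response $F$ is the mean fraction of firing excitatory nodes under a stationary law. All our bounds hold for every stationary law.

The dynamic range refers to the large-network limit, in which $F(\eta)$ denotes any limit point of the responses at fixed $\eta$. Put $F_0=F(0+)$, $F_{\max}=F(1)$ and

$$\eta_\delta=\inf\{\eta:F(\eta)\ge F_0+\delta(F_{\max}-F_0)\},\qquad \Delta_\delta=10\log_{10}(\eta_{0.9}/\eta_\delta).$$

The usual dynamic range is $\Delta_{0.1}$.

At or below the spectral threshold, no arrangement of inhibition can improve on the square-root law.

**Proposition 1.** *In any finite undirected E-I network, put $B_{ij}=-\ln(1-A_{ij})$ for excitatory $i,j$. If $B$ is finite and its largest eigenvalue is at most one, then $F^2\le-2\ln(1-\eta)$.*

*Proof.* Let $p_i=\mathbb Ex_i$ and $r=-\ln(1-\eta)$. By (1) and Jensen's inequality, $p_i\le1-e^{-r-(Bp)_i}$. Hence $p_i+p_i^2/2\le r+(Bp)_i$. Multiply by $p_i$, sum over excitatory $i$, and use $p\cdot Bp\le p\cdot p$. This gives $\sum p_i^3\le2r\sum p_i$, so $F^3\le2rF$. ∎

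When the weights are small, $B$ is close to the excitatory block $A^{EE}$. We therefore start from a supercritical excitatory layer and use inhibition to restrain it.

Our networks consist of a *bulk* and a *controller*. The bulk is an E-I network with $N$ excitatory nodes, on which $F$ is measured. The controller is a fixed finite E-I network, possibly empty. Some of its excitatory nodes are *relays*, and some of its inhibitory nodes are *hubs*. The only links between the two parts are the following:

- each relay is joined to every excitatory bulk node with weight $N^{-2/3}$;
- each hub $h$ is joined to every excitatory bulk node with a fixed weight $w_h\in(0,1)$.

If the controller is in configuration $\omega$, an excitatory bulk node escapes the hubs with probability

$$\xi(\omega)=\prod_{h\text{ firing}}(1-w_h).$$

We write $\xi_t=\xi(\omega_t)$.

Let $Q$ be the transition matrix of the controller run alone, with stimulus probability one at relays and hubs and zero elsewhere. We call the controller *admissible* if $Q$ has a single closed class and no cycle outside it. **All controllers below are admissible.** A controller is *fluctuating* if two cycles of $Q$ have different geometric means of $\xi$, and *rigid* otherwise. The empty controller is rigid.

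Let $\rho(\alpha)$ be the spectral radius of the matrix $\xi(\omega)^\alpha Q(\omega,\omega')$. The Perron vector on the closed class extends recursively to the other states. This gives a positive function $g_\alpha$, continuous in $\alpha$, with

$$\xi^\alpha\,Qg_\alpha=\rho(\alpha)\,g_\alpha.\tag{2}$$

We use the following standard facts about $\Lambda=\ln\rho$ [14]. It is analytic, $\Lambda(0)=0$, and $\Lambda'(0)$ is the stationary mean of $\ln\xi$ under $Q$. It is linear in the rigid case, and $\Lambda''>0$ everywhere in the fluctuating case. Define

$$\lambda_*=1/\rho(1),\qquad\lambda_c=e^{-\Lambda'(0)}.$$

These numbers coincide for a rigid controller, and both equal one for the empty controller. For a fluctuating controller, $-\Lambda(\alpha)/\alpha$ is strictly decreasing. Thus $\lambda_*<\lambda_c$, and for $\lambda\in(\lambda_*,\lambda_c)$ the equation

$$\lambda^m\rho(m)=1\tag{3}$$

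has a unique root $m=m(\lambda)\in(0,1)$. This root decreases continuously from one to zero across the interval.

Put $L=\ln(1/\eta)$. The order of the response will be

$$\Phi(\eta)=\begin{cases}
\eta,&\lambda<\lambda_*,\\
\eta L,&\lambda=\lambda_*,\ \text{fluctuating},\\
\eta^{m(\lambda)},&\lambda_*<\lambda<\lambda_c,\\
1/L,&\lambda=\lambda_c,\ \text{fluctuating},\\
\eta^{1/2},&\lambda=\lambda_c,\ \text{rigid},\\
1,&\lambda>\lambda_c.
\end{cases}\tag{4}$$

The positive constants $c,C,\eta_0$ may depend on $n$, $\lambda$, the controller and the fixed bulk parameters, but not on $N$ or $\eta$. They may change from line to line. We write $f\asymp f'$ for $cf'\le f\le Cf'$.

## III. A Single Population with Random Gain

**Lemma 2.** *Let $\lambda>0$, and let $(Z_t,\omega_t)$ be stationary with $c\eta\le Z_t\le C$. Let $\omega_0,Z_0,Z_1$ be measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that on an event $G\in\mathcal F$ of probability at least $1-\eta^2$,*

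$$\|\mathbb P(\omega_1\in\cdot\mid\mathcal F)-Q(\omega_0,\cdot)\|_{TV}\le C\eta,\tag{5}$$

$$\xi_0(\tfrac12\eta+\lambda Z_0)e^{-CZ_0}\le Z_1\le\xi_0(2\eta+\lambda Z_0)e^{-cZ_0}.\tag{6}$$

*Then $\mathbb EZ_0\asymp\Phi(\eta)$ for $\eta\le\eta_0$.*

The process $Z$ need not be Markov, and $Z_1$ need not be monotone in $Z_0$.

*Proof.* Let $V_t\ge0$ be bounded and jointly stationary with $\omega_t$, with $V_1$ measurable with respect to $\mathcal F$. By stationarity, (5) and (2), uniformly in $\alpha\in[0,1]$,

$$\mathbb E[g_\alpha(\omega_0)V_0]=\rho(\alpha)\,\mathbb E[g_\alpha(\omega_0)\xi_0^{-\alpha}V_1]+O(\eta\,\mathbb EV_0+\eta^2).\tag{7}$$

Write $Z=Z_0$, $M_\alpha=\mathbb EZ^\alpha$, $\Gamma(\alpha)=\lambda^\alpha\rho(\alpha)$ and $Z_1=\lambda\xi_0Ze^{\varepsilon}$. Since $\eta/Z$ is bounded, (6) shows that on $G$ the variable $\varepsilon$ is bounded and

$$c\eta/Z-CZ\le\varepsilon\le C\eta/Z-cZ.$$

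The same bounds, with other constants, hold for $(e^{\alpha\varepsilon}-1)/\alpha$. Taking $V=Z^\alpha$ in (7) gives

$$(1-\Gamma(\alpha))\,\mathbb E[g_\alpha Z^\alpha]=\Gamma(\alpha)\,\mathbb E[g_\alpha Z^\alpha(e^{\alpha\varepsilon}-1)]+O(\eta M_\alpha+\eta^2).$$

The complement of $G$ contributes $O(\eta^2)$. Moreover, $\eta M_\alpha+\eta^2\le C\sqrt\eta\,(\eta M_{\alpha-1}+M_{\alpha+1})$. Since $L\sqrt\eta\to0$, we obtain, uniformly for $1/L\le\alpha\le1$,

$$c\eta M_{\alpha-1}-CM_{\alpha+1}\le\frac{1-\Gamma(\alpha)}{\alpha}\,\mathbb E[g_\alpha Z^\alpha]\le C\eta M_{\alpha-1}-cM_{\alpha+1}.\tag{8}$$

By (5), the law of $\omega_0$ is $Q$-invariant up to $O(\eta)$. It is therefore within $O(\eta)$ of the unique stationary law of $Q$. Stationarity of $\ln Z_t$ now gives $\mathbb E\varepsilon=\ln(\lambda_c/\lambda)+O(\eta)$. As $|\varepsilon|\le CL$ off $G$, we get

$$c\eta M_{-1}-CM_1\le\ln(\lambda_c/\lambda)\le C\eta M_{-1}-cM_1.\tag{9}$$

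All six cases follow from (8) and (9).

*Case $\lambda<\lambda_*$.* For any fixed $\alpha\in(0,1]$ with $\Gamma(\alpha)<1$, (8) and $Z\ge c\eta$ give $M_\alpha\le C\eta^\alpha$. Here $\alpha=1$ is allowed, so $M_1\asymp\eta$. Some such $\alpha$ exists whenever $\lambda<\lambda_c$, so Markov's inequality also gives

$$\mathbb P(Z\le C\eta)\ge\tfrac12\qquad(\lambda<\lambda_c).\tag{10}$$

*Case $\lambda_*<\lambda<\lambda_c$.* By (10), $M_{m-1}\asymp\eta^{m-1}$. At $\alpha=m$ the middle term of (8) vanishes, so $M_{m+1}\asymp\eta^m$. Since $Z$ is bounded, $M_1\ge cM_{m+1}$. Since $\Gamma(1)>1$, the left inequality in (8) at $\alpha=1$ gives $M_1\le CM_2\le CM_{m+1}$.

*Case $\lambda=\lambda_*$, fluctuating.* Taking $\alpha=1$ gives $M_2\asymp\eta$. Next take $\alpha=1-a/L$ with $a\ge1$ fixed. For small $\eta$, and with constants independent of $a$, we have

$$1-\Gamma(\alpha)\asymp a/L,\qquad M_{\alpha-1}\asymp e^a,\qquad cM_1\le M_\alpha\le Ce^aM_1.$$

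The right inequality in (8) with $a=1$ gives $M_1\le C\eta L$. The weighted arithmetic-geometric mean inequality gives $M_{\alpha+1}\le M_2+aM_1/L$. The left inequality then yields $(ce^a-C)\eta\le Cae^aM_1/L$, and we choose $a$ large.

*Case $\lambda=\lambda_c$, fluctuating.* Now $\Gamma(\alpha)-1\asymp\alpha^2$. For $\alpha=1/L$ we have $Z^\alpha\asymp1$, and the left inequality in (8) gives $M_1\ge c/L$.

For the upper bound take $\alpha=a/L$. By (9), $\eta M_{-1}\asymp M_1$. Splitting the expectation at $Z=\sqrt\eta$ gives

$$\eta M_{\alpha-1}\le Ce^{-a/2}M_1+C\sqrt\eta.$$

Also $M_{1+\alpha}\ge M_1^{1+\alpha}\ge M_1/2$ for small $\eta$, because $M_1\ge c/L$. The right inequality in (8) becomes

$$cM_1\le Ce^{-a/2}M_1+C\sqrt\eta+Ca/L,$$

with constants independent of $a$. A large fixed $a$ gives $M_1\le C/L$.

*Case $\lambda=\lambda_c$, rigid.* Here $\Gamma\equiv1$, so $M_1^2\le M_2\le C\eta$. By (9), $M_1\ge c\eta M_{-1}\ge c\eta/M_1$.

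*Case $\lambda>\lambda_c$.* By (9), $CM_1\ge\ln(\lambda/\lambda_c)$. ∎

To verify (6) we shall use the concave function $\varphi(z)=1-(1-\eta)e^{-z}$. For $z\ge0$ in a bounded range,

$$(\eta+z)e^{-z}\le\varphi(z)\le(\eta+z)e^{-cz}.\tag{11}$$

## IV. Random Networks

Let the bulk be an Erdős–Rényi graph with fixed mean degree $K$. A fraction $f_e\in(0,1]$ of its nodes is excitatory, and every link has weight $S\in(0,1)$. The excitatory branching ratio is $\lambda=f_eKS$.

**Theorem 3.** *Let $n\ge3$ and fix $\eta\le\eta_0$. With probability tending to one over the graph as $N\to\infty$, the following hold.*

1. *If $\lambda<\lambda_*$, then $F\asymp\eta$.*
2. *If $\lambda_*<\lambda<\lambda_c$, then $F\asymp\eta^{m(\lambda)}$.*
3. *If $\lambda=\lambda_c$ and the controller is rigid, then $F\asymp\eta^{1/2}$.*
4. *If $\lambda=\lambda_c$ and the controller is fluctuating, then $L^{-C}\le F\le C/L$.*

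For the empty controller, part 3 is the square-root law predicted in Refs. [2,5]. On a sparse graph the states of neighbors stay correlated, so the mean-field map is not exact. We instead place the true response between two scalar processes.

*Proof.* **Step 1: reduction to a tree.** An excitatory bulk node fires at time $t$ if all coins directed to it in the preceding $n$ steps fail, except for a stimulus in the last step. These events are independent over nodes. For nodes of bounded degree, their probabilities are bounded below at fixed $\eta$. So with probability tending to one, a positive fraction of the bulk fires at each time of a fixed window $[-R,0]$, and every relay and hub receives excitation at each step.

On this event the controller follows the chain $Q_\eta$, which has stimulus probability one at relays and hubs and $\eta$ elsewhere. This chain is driven by coins independent of those directed to the bulk. It is within $C\eta$ of $Q$. It allows every transition of $Q$, so it has a unique stationary law. Hence $(\omega_t)$ converges in law to the stationary $Q_\eta$ chain.

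The empirical law of fixed-radius bulk neighborhoods of excitatory nodes converges in probability to that of a Galton–Watson tree [15]. In this tree each node has independent Poisson numbers of excitatory and inhibitory children, with means $f_eK$ and $(1-f_e)K$. The probability that a relay signal reaches such a neighborhood during the window tends to zero.

It therefore suffices to bound the probability that the root of the tree fires at time $0$, given $(\xi_t)$, by local events that do not depend on the configuration at time $-R$.

**Step 2: the upper process.** A *chain ending at $(v,t)$* is a path of distinct nodes $v_l,\dots,v_0=v$, with $t-l\ge-R$, such that:

- all its nodes except possibly $v$ are excitatory;
- the link $v_{j+1}\to v_j$ is open at step $t-j-1$;
- each excitatory $v_j$ with $t-j>-R$ escapes the hubs at step $t-j-1$;
- either $v_l$ is stimulated at step $t-l-1$, or $t-l=-R$.

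Trace back the causes of any firing. Since $n\ge3$, no node fires at two times that differ by two, so the trace never reverses. On a tree it is therefore a chain.

Let $q_t$ be the probability that a chain inside the subtree of an excitatory node ends at that node at time $t$. Poisson thinning gives

$$q_{-R}=1,\qquad q_{t+1}=\xi_t\,\varphi(\lambda q_t).\tag{12}$$

For an inhibitory node the corresponding probability is at most $Cq_t$. The root fires at time $0$ with probability at most $q_0$.

As $R\to\infty$, $q_t$ decreases to a stationary solution of the recursion that depends only on $(\omega_{t'})_{t'<t}$. By (11), Lemma 2 applies with $\mathcal F=\sigma(\omega_t:t\le0)$. Thus $\mathbb Eq_0\asymp\Phi(\eta)$, which proves all four upper bounds.

**Step 3: the lower process.** Return to finite $R$. Let $\gamma=(v_0,\dots,v_k)$ be a path of excitatory nodes descending from the root, with $2k+n\le R$. Call $\gamma$ *open* if it forms a chain ending at $(v_0,0)$ and started by a stimulus at $v_k$. The expected number of open paths of length $k$ is

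$$\eta\lambda^k\prod_{j=0}^k\xi_{-j-1}.$$

By the Mecke formula for Poisson processes, given $\gamma$, the other children of the $v_j$ again form independent Poisson families with independent subtrees. We call them *side children*.

Say that $v_j$ receives a *foreign input* at step $t$ in either of two situations:

- it receives a stimulus at step $t$, other than the one that starts $\gamma$;
- a side child $v'$ of either type ends a chain inside its own subtree at time $t$, and $v'\to v_j$ is open at step $t$.

Put $W_j=\{-j-n,\dots,-j-1\}$. Call $\gamma$ *disturbed* if there are $0\le l\le j\le k$ and $t\in W_j$ such that

- $v_{j-l}$ receives a foreign input at step $t-l$, and
- the $l$ downward links from $v_{j-l}$ to $v_j$ are open at the successive steps $t-l+1,\dots,t$.

We claim that an open undisturbed path makes the root fire at time $0$. Suppose first that some $v_j$ fires at time $t+1$, where $t\in W_j\setminus\{-j-1\}$. The chain of this firing enters $\gamma$ at some $v_i$, through a foreign input at step $t-|j-i|$, and then follows $\gamma$. If $i\le j$, this is a disturbance with $l=j-i$. If $i>j$, that step lies in $W_i$, and this is a disturbance with $l=0$. Both are excluded, so each $v_j$ is at rest at time $-j-1$.

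Suppose next that an inhibitory neighbor blocks $v_j$ at step $-j-1$. Either its chain lies in its own subtree, which is a disturbance, or it was excited by a firing of $v_j$ at time $-j-2$. The latter was just excluded, since $n\ge3$. Hence $v_k,\dots,v_0$ fire in turn, which proves the claim.

An open undisturbed path is the only open path. Indeed, a second one would give a foreign input to their last common node $v_j$ at step $-j-1$. We may therefore add probabilities over $\gamma$.

Fix $i$ and a set $D$ of steps. The number of side children that give $v_i$ a foreign input during $D$ is Poisson, with mean at most $C\sum_{t\in D}q_t$. Since $\eta\le Cq_t$, the probability of no foreign input during $D$ is at least $\exp(-C\sum_{t\in D}q_t)$.

Foreign inputs at different $v_i$ are independent of each other, of the downward links, and of the event that $\gamma$ is open. Condition on the downward links, multiply these bounds, and apply Jensen's inequality. An open path is then undisturbed with probability at least

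$$\exp\Big(-C\sum_{j=0}^k\sum_{l=0}^jS^l\sum_{t\in W_j}q_{t-l}\Big).$$

Let $R\to\infty$ for finitely many $k$, and then sum over all $k$. With the stationary $q$, define

$$b_t=\sum_{l\ge0}S^l\sum_{i=0}^{n-1}q_{t-l-i},\qquad y_t=\eta\sum_{k\ge0}\lambda^k\prod_{j=1}^{k+1}\xi_{t-j}e^{-Cb_{t-j}}.$$

We have shown that $F\ge\mathbb Ey_0-o(1)$ as $N\to\infty$. Since an open path is a chain, we also have $y_t\le q_t$. Moreover $q_t\le b_t\le C$, $\mathbb Eb_0\le C\,\mathbb Eq_0$, and

$$y_{t+1}=\xi_te^{-Cb_t}(\eta+\lambda y_t)\ge c\eta.\tag{13}$$

**Step 4: the size of the lower process.** Part 1 follows from (13). From now on we omit the time index $0$.

For part 2, apply (7) with $V=y^m$ and $\alpha=m$. By (3), (13) and $e^z-1\ge z$,

$$c\eta\,\mathbb Ey^{m-1}\le C\,\mathbb E[y^mb]+C\eta.$$

By (10), $\mathbb Ey^{m-1}\ge\mathbb Eq^{m-1}\ge c\eta^{m-1}$. Hölder's inequality and the boundedness of $b$ now give

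$$c\eta^m\le\mathbb E[y^mb]\le C(\mathbb Ey)^m(\mathbb Eb)^{1-m}\le C(\mathbb Ey)^m\eta^{m(1-m)}.$$

Hence $\mathbb Ey\ge c\eta^m$.

For part 3, stationarity of $\ln y_t$ gives

$$c\eta/\mathbb Ey\le\mathbb E\ln\big(1+\eta/(\lambda y)\big)\le C\,\mathbb Eb+C\eta\le C\sqrt\eta.$$

For part 4, put $r_t=y_t/q_t\le1$. Equations (11)–(13) give $r_1\ge r_0e^{-Cb_0}$. Take $\alpha=1/L$ and $V=rq^\alpha\asymp r$. Then $V_1\ge V_0(\lambda\xi_0)^\alpha e^{-Cb_0}$. By (9) applied to $q$, we have $\mathbb Er\ge c\eta\,\mathbb Eq^{-1}\ge c/L$. Since $\Gamma(\alpha)-1\asymp L^{-2}$, equation (7) yields

$$\mathbb E[rb]\ge cL^{-3}.$$

By (12), $q_{t-1}\le C_1q_t$ for some constant $C_1$. Choose $\beta\in(0,1]$ with $SC_1^\beta<1$. As $q_{-l}\le\min(1,C_1^lq)\le(C_1^lq)^\beta$, we get $b\le Cq^\beta$. Thus $rb\le Cy^\beta$, and $(\mathbb Ey)^\beta\ge cL^{-3}$. ∎

## V. Dense Heterogeneous Networks

For dense networks we can treat every coupling and give bounds at finite size. Fix $\kappa\ge1$ and $\lambda>0$. We call a bulk *dense* if:

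- it has at most $\kappa N$ inhibitory nodes;
- all its weights are at most $\kappa/N$;
- $A^{EE}u=\lambda u$ for a vector $u$ with $\kappa^{-1}\le u_i\le\kappa$ and $\sum u_i=N$.

Thus $\lambda$ is the dominant eigenvalue of the excitatory part of the bulk. Nothing else is assumed about either layer.

**Theorem 4.** *For every $n\ge2$ and every dense bulk, $F\asymp\Phi(\eta)$ whenever $N^{-1/4}\le\eta\le\eta_0$.*

For the empty controller this confirms the prediction of Ref. [5]: the transition lies at $\lambda=1$ and has exponent $1/2$, whatever the inhibitory layer of the dense bulk.

*Proof.* Let $X_t=N^{-1}\sum u_ix_i^t$, summed over excitatory bulk nodes, so that $F\asymp\mathbb EX_0$. Let $NY_t$ be the number of firing inhibitory bulk nodes.

Let $G$ be the event that the following hold for $-n-1\le t\le0$.

(a) $X_{t+1}$ and $Y_{t+1}$ are within $N^{-1/3}$ of their conditional means given time $t$.

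(b) $\sum_iu_i\mathbf 1\{s_i^t=0\}\ge cN$, and $\sum_iu_iA_{ij}\mathbf 1\{s_i^t=0\}\ge c$ for every excitatory bulk node $j$.

By Hoeffding's inequality, (a) fails with probability at most $Ce^{-cN^{1/3}}$.

For (b), note that node $i$ is at rest if all its stimulus coins and incoming excitatory coins failed in the last $n-1$ steps. These events are independent over $i$ and have probability at least $c$. Also $\sum_iu_iA_{ij}=\lambda u_j\ge c$, and each term is at most $C/N$. Hoeffding's inequality and a union bound show that (b) fails with probability at most $CNe^{-cN}$. Hence $\mathbb P(G^c)\le N^{-1/2}\le\eta^2$.

Put $z_i=(A^{EE}x^t)_i$. Then $z_i\le CX_t$ and $N^{-1}\sum u_iz_i=\lambda X_t$. The relays change the firing probability (1) by $O(N^{-2/3})$, and $N^{-1/3}\le\eta^{4/3}$. So on $G$,

$$X_{t+1}=\frac{\xi_t}{N}\sum_iu_i\mathbf 1\{s_i^t=0\}\,J_i\,\varphi(z_i)+O(\eta^{4/3}),\tag{14}$$

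where $J_i\in[e^{-CY_t},1]$ is the probability of escaping the inhibitory bulk nodes. Jensen's inequality gives $X_1\le\xi_0\varphi(\lambda X_0)+O(\eta^{4/3})$. With (11), this is the upper bound in (6).

For the lower bound, (b), (11) and (14) first give the crude estimate

$$X_{t+1}\ge c(\eta+X_t).\tag{15}$$

Hence $X_0,X_1\ge c\eta$, and $X_{-k}\le CX_0$ for $k\le n$. It follows that the fraction of excitatory bulk nodes not at rest at time $0$ is at most $CX_0$. It also follows that $Y_0\le C(\eta+X_{-1})\le CX_0$. Inserting these facts in (14) gives

$$X_1\ge\xi_0(\eta+\lambda X_0)(1-CX_0)-O(\eta^{4/3}).$$

We use this bound when $CX_0\le1/4$, and (15) otherwise. Together they give the lower bound in (6).

On $G$ at least $c\eta N$ excitatory bulk nodes fire at time $0$. A relay or hub then lacks excitation with probability at most $e^{-c\eta N^{1/3}}\le\eta$. Every other controller node is stimulated with probability $\eta$. So (5) holds, with $\mathcal F$ generated by the whole history up to time $0$ and by the bulk at time $1$. Lemma 2, applied to $Z_t=\max(X_t,c\eta)$, completes the proof. ∎

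## VI. Enhancing the Dynamic Range of E-I Networks

It remains to build a fluctuating controller. Hubs alone do not suffice, because once they all rest together they fire together forever. We therefore inhibit a single hub at every phase of its cycle.

Let $n\ge3$ and $\theta,w\in(0,1)$. The controller $\mathcal C(\theta,w)$ has $2n+1$ nodes:

- a path $e_0,\dots,e_{n-1}$ of excitatory nodes with unit weights, in which $e_0$ is the only relay;
- inhibitory nodes $d_0,\dots,d_{n-1}$, where $d_k$ is joined to $e_k$ with unit weight;
- one hub $h$ with $w_h=w$, joined to each $d_k$ with weight $1-\theta$.

**Lemma 5.** *The controller $\mathcal C(\theta,w)$ is admissible and fluctuating. Under $Q$, after a time depending only on $n$, the hub fires with probability $\theta$ whenever it is at rest. Moreover,*

$$\lambda_c=(1-w)^{-\theta/[1+(n-1)\theta]},$$

*and equation (3) becomes*

$$(1-\theta)\lambda^m+\theta(1-w)^m\lambda^{nm}=1.\tag{16}$$

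*Proof.* Run $Q$ from any configuration. After the initial time, $d_k$ fires only one time unit after $e_k$, when $e_k$ is refractory. Its signal therefore has no effect on the path. So $e_0$ fires with period $n$, at times congruent to some $\tau$ modulo $n$.

A later firing of $e_k$ traces back without reversal, and on a finite path the trace must reach $e_0$. Thus, after a bounded time, $e_k$ can fire only at times $\tau+k$ modulo $n$. It is then at rest just before each such time, and by induction on $k$ it fires at all of them.

Likewise, $d_k$ fires exactly at the times $\tau+k+1$ modulo $n$, unless the hub has just fired and inhibited it. In that case the hub is itself refractory. So whenever the hub is at rest, exactly one $d_k$ is firing, and the hub escapes it with probability $\theta$.

After a bounded time the configuration is determined by three pieces of data: the phase of the path, the time of the hub's firing among the last $n$ times (there is at most one), and whether that firing silenced a node $d_k$. Call the configuration *quiet* if there was no such firing. The quiet configurations form a cycle. Each of the others can be reached from this cycle and can return to it. This proves admissibility.

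The gain $\xi$ equals one on the quiet cycle, and has a smaller geometric mean on any cycle in which the hub fires. So the controller is fluctuating.

On the closed class, the state of the hub is itself a Markov chain. Its stationary firing probability is $\theta/[1+(n-1)\theta]$, which gives $\lambda_c$. Solving (2) for this chain gives

$$(1-\theta)\rho^{-1}+\theta(1-w)^\alpha\rho^{-n}=1.$$

The left side is strictly decreasing in $\rho>0$, so (3) is equivalent to (16). ∎

**Theorem 6.** *Let $n\ge3$, $\lambda>1$ and $m\in(0,1)$. Choose any $\theta\in(1-\lambda^{-m},1)$ and put*

$$w=1-\lambda^{-n}\Big(\frac{1-(1-\theta)\lambda^m}{\theta}\Big)^{1/m}.$$

*Attach $\mathcal C(\theta,w)$ to a random or dense bulk with parameter $\lambda$. Then $F\asymp\eta^m$, in the sense of Theorem 3 or Theorem 4 respectively. A power law persists in a neighborhood of $(\lambda,\theta,w)$, with an exponent that depends continuously on these parameters.*

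*Proof.* We have $0<1-(1-\theta)\lambda^m<\theta$, so $w\in(0,1)$, and (16) holds. Since $-\Lambda(\alpha)/\alpha$ is strictly decreasing and equals $\ln\lambda$ at $\alpha=m$, we get $\lambda_*<\lambda<\lambda_c$. These inequalities are open conditions, and $m$ is a simple root of (3). Theorems 3 and 4 now apply. ∎

For example, take the random network of Ref. [5], with $n=5$, $K=10$ and $f_e=0.8$, and let $S=1/4$, so that $\lambda=2$. Eleven added nodes with $\theta=1/2$ and $w\approx0.987$ give $m=1/3$. The power-law phase extends from $\lambda_*\approx1.78$ to $\lambda_c\approx2.07$.

The parameters $\theta$ and $w$ enter only links that touch the hub. In a dense network, changing $w$ alone therefore moves the system across its phase transition while the excitatory layer stays fixed.

We now turn to the dynamic range. For $\lambda\le\lambda_c$ we have $F_0=0<F_{\max}$. Inverting (4) gives, as $\delta\to0$,

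$$\Delta_\delta=\frac{10}{m}\log_{10}\frac1\delta+O(1)\qquad(\lambda_*<\lambda<\lambda_c).$$

A critical network without hubs has $\Delta_\delta=20\log_{10}(1/\delta)+O(1)$. At the critical point of a dense network with a fluctuating controller, Theorem 4 gives the much faster growth $\Delta_\delta\asymp1/\delta$.

The gain is also unbounded for the usual window from 10% to 90%, and it does not come from lowering the saturation response. For comparison, $F_{\max}=1/n$ without inhibition.

**Theorem 7.** *Let $n\ge3$, and let the bulk be the complete graph on $N$ excitatory nodes with weights $2/(N-1)$. Attach $\mathcal C(\theta,w)$ with $w=1-e^{-1/\theta}$. For all sufficiently small $\theta$, the limit $N\to\infty$ satisfies*

$$F_0=0,\qquad F_{\max}\ge\frac1{n+1},\qquad\Delta_{0.1}\ge\frac{0.6}{\theta}\ \mathrm{dB}.$$

*Proof.* Here $\lambda=2$, and $\lambda_c\to e$ as $\theta\to0$. So $F_0=0$ by Theorem 4. The hub never fires at two consecutive times. At $\eta=1$ each bulk node therefore fires every $n$ or $n+1$ steps, and $1/(n+1)\le F_{\max}\le1/n$.

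Fix $\eta\in(0,1)$ and let $N\to\infty$ along a subsequence. As in Step 1 of Section IV, the controller becomes the stationary $Q_\eta$ chain. By the law of large numbers, the firing fraction $X_t$ and the resting fraction $P_t$ satisfy

$$X_{t+1}=\xi_tP_t\,\varphi(2X_t),\qquad P_t\ge\prod_{k=1}^{n-1}(1-\eta)e^{-2X_{t-k}}.\tag{17}$$

The inequality holds because a node with no excitatory input in the last $n-1$ steps is at rest.

Below, $o(1)$ refers to $\theta\to0$, and implied constants depend only on $n$. Over $T$ steps, the chains $Q_\eta$ and $Q$ can be coupled to agree outside an event of probability $O(T\eta)$.

First let $\eta\le e^{-0.3/\theta}$ and $T=\lfloor0.42/\theta\rfloor$. Just after a firing of the hub, $X\le e^{-1/\theta}$. At each step $X+\eta$ at most doubles, and $0.42\ln2<0.3$. So a firing of the hub in $[-T,-n]$ forces $\sum_{k=0}^{n-1}X_{-k}=o(1)$. In any case this sum is at most one. By Lemma 5,

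$$nF\le(1-\theta)^{T-2n}+o(1)=e^{-0.42}+o(1)<0.67<0.9\,nF_{\max}.$$

Hence $\eta_{0.9}\ge e^{-0.3/\theta}$.

Next let $\eta=e^{-0.45/\theta}$ and $U_t=\eta+2X_t\in[\eta,3]$. When the hub is not firing, (11) and (17) give

$$\ln(U_{t+1}/U_t)\ge\ln2-2\sum_{k=0}^{n-1}X_{t-k}-o(1).$$

The hub is firing with probability at most $\theta+O(\eta)$, and then $\ln(U_{t+1}/U_t)\ge-0.45/\theta-\ln3$. The increment has mean zero, so

$$2nF\ge\ln2-0.45-o(1)>0.2.$$

Thus $F>0.1\,F_{\max}$, and $\eta_{0.1}\le e^{-0.45/\theta}$. Finally, $10\log_{10}e^{0.15/\theta}>0.6/\theta$. ∎

## VII. Conclusions and Discussions

We have studied the stochastic E-I model on sparse random networks and on dense heterogeneous networks. When inhibition is spread over ordinary nodes, the response at $\lambda=1$ follows the square-root law, as Ref. [5] predicted. When some of it is concentrated in a hub that fires irregularly, the critical point moves and a phase of power-law response opens below it. For $n\ge3$, a circuit of $2n+1$ nodes realizes every exponent in $(0,1)$, and on a complete graph it gives an arbitrarily large dynamic range.

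Several cases remain open. On sparse networks we have not treated $n=2$ or $\lambda>\lambda_c$. For a fluctuating controller on these networks, we have also not determined the exact order at $\lambda_*$ or at $\lambda_c$. We expect (4) to hold in all cases with $n\ge3$.

Our controller is designed, and it has unit weights along its path. It would be interesting to know whether the hubs of a scale-free E-I network produce a similar gain by themselves. Finally, $F$ is a stationary mean, and in the power-law phase it is carried by rare bursts. The observation time needed to read the stimulus from these bursts is a cost that the dynamic range does not measure.
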